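# On the Optimality of Averaging in High Dimensions: A General Theory of Convex M-Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of parameters $p$ is fixed, the classical theory of M-estimators applies to general losses. It shows that averaging machine-wise estimates matches the centralized solution to first order. When $p$ is proportional to the machine-wise sample size $n$, exact results have been confined to losses that depend on the parameter through a few linear forms. We remove this restriction. For any convex loss whose increments have bounded fourth moments, and any strongly convex penalty, we determine the law of the M-estimator up to a vanishing Wasserstein distance. It is the law of the minimizer of a smoothed population risk with a Gaussian linear tilt, where the smoothing and the tilt solve two matrix equations. No generative model is assumed, and the data need not contain a covariate vector. We then derive the error of averaging, the joint law of the averaged and centralized estimators, and a necessary and sufficient condition for their first-order equivalence.

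## 1 Introduction

A dataset of $N$ observations that is too large for one machine can be divided among $m$ machines, each fitting a model to its own $n=N/m$ observations. The cheapest way to combine the fits is to average them. Error bounds for this scheme were obtained by McDonald et al. (2009) for conditional maximum entropy models, and by Y. Zhang et al. (2013) for general smooth losses.

Rosenblatt and Nadler (2016) asked for the exact error of averaging, for its distribution, and for the conditions under which it is optimal. With $p$ fixed they answered these questions for a general loss $f(Z,\theta)$. With $p$ proportional to $n$ they noted that no general theory of M-estimators was available. They therefore treated only the Gaussian linear model, using results of El Karoui et al. (2013) and Donoho and Montanari (2016). There, splitting has a moderate first-order cost. Their simulations showed a much larger cost in non-linear models, which that analysis did not cover.

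High-dimensional theory has since grown considerably. For Gaussian covariates it includes general penalties (Thrampoulidis et al., 2018), logistic regression (Sur and Candès, 2019) and multi-index models (Asgari et al., 2025). Other covariates were treated by El Karoui (2018), Montanari and Saeed (2022), and Mai and Liao (2024). The closest works are Yaakoubi et al. (2026), who give a partly heuristic description for concentrated designs; Louart (2026), who proves a central limit theorem for projections of smooth ridge-penalized estimators; and T. Zhang et al. (2026), who study non-Gaussian designs with general convex penalties. Exact errors of averaging are known for least squares and ridge regression (Dobriban and Sheng, 2020, 2021), and for regularized M-estimators in the Gaussian linear model (Koriyama et al., 2024). To our knowledge, in all these works the loss depends on $\theta$ through a bounded number of linear forms $x^\top\theta$, and the analysis rests on the design matrix.

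In Section 3 we develop a theory that has no design matrix. The loss is an arbitrary convex function of $\theta$, and the only distributional assumption is a moment bound on its value at each fixed $\theta$. Theorem 2 gives the law of the whole $p$-dimensional estimator. It says that the classical description of an M-estimator remains valid once the loss is replaced by a suitable Moreau envelope.

In Section 4 we apply this result to distributed learning. We obtain the mean squared error (MSE) of averaging and its joint law with the centralized solution. We also show that the distance between the two estimators has exactly three sources: a change of center, a change of influence function, and non-linear variance. Section 5 concerns the choice of $m$, and Section 6 discusses limitations. The proofs are given in the appendices.

## 2 Problem Setup

Let $Z$ be a random element of a measurable space, $f(z,\theta)$ a measurable loss with $\theta\in\mathbb R^p$, and $J$ a penalty. We allow $J=+\infty$, so constraints are included. Subtracting $f(z,0)$ changes no minimizer, so we take $f(z,0)=0$. The target and the M-estimator are
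$$
\theta^*=\arg\min_\theta\{\mathbb E f(Z,\theta)+J(\theta)\},\qquad
\hat\theta_n=\arg\min_\theta\Big\{\frac1n\sum_{i=1}^n f(Z_i,\theta)+J(\theta)\Big\}.
$$
Given $N=mn$ independent copies of $Z$, machine $j$ computes $\hat\theta_n^{(j)}$ from its own $n$ observations. We compare $\bar\theta=\frac1m\sum_j\hat\theta_n^{(j)}$ with the centralized solution $\hat\theta_N$.

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The Wasserstein distance $W_2(X,Y)$ is the infimum of $\|X-Y\|_2$ over all couplings of $X$ and $Y$.

## 3 High-Dimensional Setting

### 3.1 Notation and Assumptions

**Assumption Set 1.** For fixed positive constants $\kappa,K,\lambda$:

- **A1.** $p\le\kappa n$.
- **A2.** The function $f(z,\cdot)$ is convex and differentiable on $\mathbb R^p$.
- **A3.** $\|f(Z,\theta)\|_4\le K(1+|\theta|^2)$ for every $\theta$.
- **A4.** $J$ is proper and closed, $J-\frac\lambda2|\cdot|^2$ is convex, and the minimizer of $J$ has norm at most $K$.

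The dimension, loss, penalty and law of $Z$ may all change with $n$. Unless stated otherwise, constants $c,C$ depend only on $(\kappa,K,\lambda)$, and $o(1)$ terms are uniform over all problems with these constants.

Let $\mathcal Q$ be the set of symmetric matrices with $0\preceq Q\preceq I/\lambda$. For $Q\in\mathcal Q$, define the Moreau envelope of the loss and the tilted population minimizer by
$$
f_Q(z,\theta)=\min_v\Big\{f(z,\theta-Q^{1/2}v)+\frac n2|v|^2\Big\},
$$
$$
T_Q(v)=\arg\min_\theta\{\mathbb Ef_Q(Z,\theta)+J(\theta)-v\cdot\theta\}.
$$
Given also $\Gamma\succeq0$, draw $\zeta\sim\mathcal N(0,\Gamma/n)$ independently of $Z$, and set
$$
\vartheta_n=T_Q(\zeta),\qquad g=\nabla f_Q(Z,\vartheta_n).
$$
The two matrices are required to satisfy
$$
\Gamma=\mathbb E[gg^\top],\qquad Q\Gamma=n\,\mathbb E[\vartheta_n\zeta^\top].\tag{1}
$$
If $\Gamma$ is invertible, Gaussian integration by parts turns the second equation into $Q=\mathbb E\nabla T_Q(\zeta)$. Thus $Q$ replaces the inverse Hessian in the classical sandwich formula, and $\Gamma$ replaces the second moment of the score.

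### 3.2 Limiting Distribution

**Theorem 1 (Existence and Uniqueness).** *Under Assumption Set 1, Eq. (1) has a solution. The matrices $\Gamma$ and $Q\Gamma$, and the joint law of $(Z,\zeta,\vartheta_n,g)$, are the same for all solutions. Moreover, $\mathbb E|\vartheta_n|^2\le C$ and $\Gamma\preceq CI$.*

Our main result is the following.

**Theorem 2 (Law of the M-Estimator).** *Under Assumption Set 1, as $n\to\infty$,*
$$
W_2(\hat\theta_n,\vartheta_n)=o(1).\tag{2}
$$
*The expected minimum of the penalized empirical risk is $\mathbb E[f(Z,\vartheta_n-Qg/n)+J(\vartheta_n)]+o(1)$.*

*Both statements also hold for independent $Z_1,\dots,Z_n$ with different laws, each satisfying A3. In that case $Z$ is drawn from the average of these laws.*

The distance in Eq. (2) is not divided by the dimension. When $p\asymp n$, the fluctuations of $\hat\theta_n$ typically have norm of order one, and Eq. (2) captures them to leading order.

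**Scope.** Assumption A3 is checked at one deterministic $\theta$ at a time. It holds for a Lipschitz loss of $X^\top\theta$ if the unit marginals $u^\top X$ have bounded fourth moments. It holds for least squares if these marginals and the response have bounded eighth moments. The dependence among the coordinates of $X$ and the response is arbitrary.

It also holds for losses with no index structure. Consider the conditional maximum entropy loss
$$
f(Z,\theta)=\Psi(X,\theta)-\theta\cdot t(X,Y),\qquad 
\Psi(x,\theta)=\log\int e^{\theta\cdot t(x,y)}\nu(x,dy),
$$
where $\nu(x,\cdot)$ is a probability measure on a label space of any size. Suppose that $\mathbb Ee^{\Psi(X,\theta)}\le e^{C(1+|\theta|^2)}$ for all $\theta$, and that the unit marginals of $t(X,Y)$ have bounded fourth moments. Then A3 follows from Markov's inequality and the bound $\Psi(x,\theta)\ge-\Psi(x,-\theta)$. Further examples are quadratic losses with Hessians of any rank, and sample average approximations of convex stochastic programs whose costs satisfy A3.

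**Remark 1.** The error in Eq. (2) does not depend on any modulus of smoothness. A non-differentiable convex loss may therefore be averaged over a ball of arbitrarily small radius. This restores A2, preserves A3 up to a constant, and changes $\hat\theta_n$ by an arbitrarily small amount in $L^2$.

**Remark 2.** By uniformity, Eq. (2) holds for $J=\frac{\lambda_n}2|\cdot|^2$ if $\lambda_n\to0$ slowly enough. If the unpenalized empirical risk is $c$-strongly convex with minimizer $\hat\theta^0$, this penalty moves the minimizer by at most $\lambda_n|\hat\theta^0|/c$. Hence $\vartheta_n$ also describes the unpenalized estimator up to $o_P(1)$, provided that such strong convexity holds with probability tending to one and $\hat\theta^0=O_P(1)$.

**Remark 3.** Second moments do not suffice in A3. Following the lattice example of Zhai (2018), take $p=n$, $f=-X\cdot\theta$, $J=\frac12|\cdot|^2$, and $X$ uniform on $\{\pm\sqrt p\,e_j\}$. Then $\hat\theta_n\in n^{-1/2}\mathbb Z^p$, whereas $\vartheta_n\sim\mathcal N(0,I/n)$. Hence $W_2^2\ge\mathbb E\operatorname{dist}(\mathcal N(0,1),\mathbb Z)^2>0$.

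**Why no structure is needed.** Convexity and A3 force the relevant gradients of one observation to lie in a set of bounded Gaussian width. To any fixed accuracy, this set is finite, with a size independent of $p$ (Lemma A.2). Its elements take the place of the covariate vector. Along them, the rest of the sample responds like a deterministic quadratic form (Lemma C.1). We can then replace the observations, one at a time, by smoothed risks and Gaussian tilts.

Several ingredients have precedents. Moreau envelopes arise in the leave-one-out analysis of El Karoui et al. (2013), and Eldan (2018) used the Gaussian width of gradient sets in the study of Gibbs measures. Our replacement scheme borrows from Lindeberg's method (Chatterjee, 2006) and from adaptive interpolation (Barbier and Macris, 2019). For scalar versions of Eq. (1), Bellec and Koriyama (2023) proved existence and uniqueness by convexity in a Hilbert space.

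## 4 Statistical Properties of Averaging

Let $(Q_n,\Gamma_n)$ solve Eq. (1) at sample size $n$. Write $T_n$ for the corresponding map and $g_n(z,\theta)$ for the gradient of the corresponding envelope. Define the *center*, the (uncentered) *influence function*, and the *non-linear variance* by
$$
\mu_n=\mathbb E\vartheta_n,\qquad
\varphi_n(z)=-Q_n\mathbb E g_n(z,\vartheta_n),\qquad
\Lambda_n=\mathbb E|\vartheta_n-\mu_n|^2-\tfrac1n\mathbb E|\varphi_n(Z)|^2 .
$$
Appendix D shows that $\Lambda_n\ge0$. A subscript $N$ denotes the same objects at sample size $N$.

### 4.1 Bias and MSE

The machine-wise estimates are independent, and Eq. (2) determines their mean and total variance. This gives the following.

**Corollary 1 (MSE of Averaging).** *Under Assumption Set 1, uniformly in $m\ge1$,*
$$
\mathbb E|\bar\theta-\theta^*|^2=|\mu_n-\theta^*|^2+\frac1N\mathbb E|\varphi_n(Z)|^2+\frac{\Lambda_n}m+o(1).\tag{3}
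$$

The three terms are the counterparts of the squared bias, first-order variance and second-order variance in Theorem 3 of Rosenblatt and Nadler (2016). In high dimensions they can all have the same order.

### 4.2 Comparison with the Centralized Solution

The joint law involves one more matrix, $\Gamma_\times$. Let $(\eta_j,\zeta_j)$, $j=1,\dots,m$, be independent centered Gaussian pairs with covariance
$$
\frac1n\begin{pmatrix}\Gamma_N&\Gamma_\times\\ \Gamma_\times^\top&\Gamma_n\end{pmatrix}.
$$
Put $\zeta_0=\frac1m\sum_j\eta_j$, $\vartheta^{(0)}=T_N(\zeta_0)$ and $\vartheta^{(j)}=T_n(\zeta_j)$. With $Z$ independent of these variables, we require
$$
\Gamma_\times=\mathbb E\big[g_N(Z,\vartheta^{(0)})\,g_n(Z,\vartheta^{(1)})^\top\big].\tag{4}
$$

**Theorem 3 (Joint Law).** *Under Assumption Set 1, Eq. (4) has a unique solution for which the covariance above is positive semidefinite. For fixed $m$,*
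$$
W_2\Big((\hat\theta_N,\hat\theta^{(1)}_n,\dots,\hat\theta_n^{(m)}),\ (\vartheta^{(0)},\vartheta^{(1)},\dots,\vartheta^{(m)})\Big)=o(1).
$$

**Theorem 4 (Cost of Splitting).** *Under Assumption Set 1, for fixed $m\ge2$,*
$$
\mathbb E|\bar\theta-\hat\theta_N|^2=|\mu_n-\mu_N|^2+\frac1N\mathbb E|\varphi_n(Z)-\varphi_N(Z)|^2+(1+\delta_n)\Big(\Lambda_N+\frac{\Lambda_n}m\Big)+o(1),
$$
*where $|\delta_n|\le m^{-1/2}$. Consequently, $\mathbb E|\bar\theta-\hat\theta_N|^2\to0$ if and only if*
$$
|\mu_n-\mu_N|\to0,\qquad \tfrac1N\mathbb E|\varphi_n(Z)-\varphi_N(Z)|^2\to0,\qquad \Lambda_n+\Lambda_N\to0 .
$$

**On the optimality of averaging.** For fixed $p$, averaging matches the centralized solution because both are asymptotically linear, with the same center and influence function. Theorem 4 is a converse. In high dimensions, equivalence cannot arise in any other way. In particular, the non-linear parts of the two estimators never cancel.

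### 4.3 Examples

**Quadratic losses.** Let $f(Z,\theta)=\frac12\theta\cdot A\theta-b\cdot\theta$, where $A\succeq0$ and $b$ are functions of $Z$, and let $J=\frac\lambda2|\cdot|^2$. The rank of $A$ is unrestricted.

**Proposition 1.** *Under Assumption Set 1, Eq. (1) has a solution for which, with $U=(I+AQ_n/n)^{-1}$,*
$$
Q_n=(\lambda I+\mathbb E[UA])^{-1},\qquad \mu_n=Q_n\mathbb E[Ub],\qquad \varphi_n=Q_nU(b-A\mu_n).
$$
*Furthermore, $\vartheta_n\sim\mathcal N(\mu_n,V_n)$, where*
$$
V_n=\tfrac1n\mathbb E[\varphi_n\varphi_n^\top]+\tfrac1n\mathbb E\big[(Q_nUA)V_n(Q_nUA)^\top\big],
$$
*and $\Lambda_n$ is the trace of the last term.*

The equation for $Q_n$ is a canonical equation of the type studied by Girko (2001). If $A=0$, all three sources of error in Theorem 4 vanish, and indeed $\bar\theta=\hat\theta_N$. High dimension alone therefore does not make splitting costly.

**Ridge regression.** Take $A=XX^\top$ and $b=XY$, with no assumed relation between $X$ and $Y$. With $\omega=(1+X\cdot Q_nX/n)^{-1}$, Proposition 1 gives
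$$
\mu_n=\big(\lambda I+\mathbb E[\omega XX^\top]\big)^{-1}\mathbb E[\omega XY].
$$
The target $\theta^*$ is the same expression with $\omega\equiv1$. Averaging over many machines thus solves a weighted regression that discounts observations of high leverage.

**Proposition 2.** *For ridge regression under Assumption Set 1, with $\Sigma=\mathbb E[XX^\top]$ and fixed $m\ge2$,*
$$
\mathbb E|\bar\theta-\hat\theta_N|^2\ge c\,(\operatorname{tr}\Sigma V_N)^2-o(1).
$$

Up to $o(1)$, $\operatorname{tr}\Sigma V_N$ is the variance term in the centralized prediction error. Unless this variance vanishes, first-order equivalence fails for every distribution satisfying our assumptions.

## 5 Practical Considerations

Suppose that memory fixes $n$, and that the desired MSE is $\epsilon$. Put $B=|\mu_n-\theta^*|^2$. If $\epsilon>B$, the leading terms of Eq. (3) meet the target exactly when
$$
m\ge \frac{\mathbb E|\vartheta_n-\mu_n|^2}{\epsilon-B}.
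$$
If $\epsilon$ is below $B$ by a fixed margin, then for large $n$ no number of machines suffices.

If instead $N$ is fixed, solving Eq. (1) at $n=N/m$ gives the error as a function of $m$. Both calculations use population quantities. We do not address their estimation.

## 6 Discussion

**Insights.** Exact high-dimensional asymptotics follow from convexity, independence and a moment bound. Dimension enters in two ways: the loss is replaced by its envelope, and the score is evaluated at a random point. Both effects depend on the local sample size. Splitting therefore changes the effective population problem, and averaging does not in general undo that change.

**Future Research.** Our proof gives no useful rate. In particular, Eq. (3) does not resolve errors of order $p/N$ when $m$ grows quickly. We have not determined the weakest moment condition between two and four. Non-convex losses, including general non-linear least squares, remain outside the theory.

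## Appendix A. Approximate Subgradients

### A.1 Rescaling

In Appendices A–C we multiply the parameter by $\sqrt n$ and the objective by $n$. Put
$$
f_i(\theta)=f(Z_i,\theta/\sqrt n),\qquad \rho(\theta)=nJ(\theta/\sqrt n),\qquad s(\theta)=1+|\theta|/\sqrt n .
$$
The $f_i$ are independent, $f_i(0)=0$, and $\|f_i(\theta)\|_4\le Ks(\theta)^2$. The penalty $\rho$ is $\lambda$-strongly convex, with minimizer $\theta_\rho$ of norm at most $K\sqrt n$. The estimator $\hat\theta$ minimizes $F=\sum_if_i+\rho$.

Let $f_{i,Q}(\theta)=\min_v\{f_i(\theta-Q^{1/2}v)+\frac12|v|^2\}$ and $R_{i,Q}=\mathbb Ef_{i,Q}$. Now $T_Q(v)$ minimizes $\sum_iR_{i,Q}(\theta)+\rho(\theta)-v\cdot\theta$. Take $\zeta\sim\mathcal N(0,\Gamma)$ independent of the $f_i$, and put $\vartheta=T_Q(\zeta)$ and $g_i=\nabla f_{i,Q}(\vartheta)$. Eq. (1) becomes
$$
\Gamma=\sum_i\mathbb E[g_ig_i^\top],\qquad \mathbb E[\vartheta\zeta^\top]=Q\Gamma,\tag{A.1}
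$$
and Eq. (2) becomes $W_2^2(\hat\theta,\vartheta)=o(n)$.

The optimality condition for $\vartheta$ is
$$
\zeta-\sum_i\mathbb E[g_i\mid\zeta]\in\partial\rho(\vartheta).\tag{A.2}
$$
If $(\zeta,\xi)$ is jointly centered Gaussian, then $\xi$ is a linear function of $\zeta$ plus an independent centered vector. Hence (A.1) implies
$$
\mathbb E[\vartheta\xi^\top]=Q\,\mathbb E[\zeta\xi^\top].\tag{A.3}
$$

For the rest of this appendix, $f$ is one of the $f_i$ and $f^*$ is its convex conjugate. The envelope $f_Q$ is convex and differentiable, and $g=\nabla f_Q(\theta)$ is continuous in $(Q,\theta)$. The first-order condition in $v$ and the Fenchel–Young inequality give
$$
g=\nabla f(\theta-Qg),\qquad f_Q(\theta)=\max_h\{h\cdot\theta-f^*(h)-\tfrac12h\cdot Qh\},\tag{A.4}
$$
with the maximum attained at $h=g$.

### A.2 Moments and a Finite Dictionary

A vector $h$ is an $\epsilon$-subgradient of $f$ at $\theta$ if $f(\theta+v)\ge f(\theta)+h\cdot v-\epsilon$ for all $v$. Equivalently, $h\cdot\theta-f^*(h)\ge f(\theta)-\epsilon$. Put $e(\theta)=|\nabla f(\theta)|^2/(2\lambda)$, and let $\mathcal A(\theta)$ be the set of $e(\theta)$-subgradients at $\theta$.

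**Lemma A.1.** *Fix $\theta$.*

*(i) If $0\le D(h)\le|h|^2/(2\lambda)$ for all $h$, then $\sup_h\{h\cdot\theta-f^*(h)-D(h)\}$ lies in $[f(\theta)-e(\theta),f(\theta)]$, and every maximizer belongs to $\mathcal A(\theta)$.*

*(ii) For every $Q\in\mathcal Q$, with $g=\nabla f_Q(\theta)$,*
$$
\|\nabla f(\theta)\|_4\le Cs(\theta),\qquad \mathbb E[gg^\top]\preceq \frac{Cs(\theta)^2}nI,\qquad |\mathbb Eg|\le \frac{Cs(\theta)}{\sqrt n}.
$$
*Both $\mathbb Eg$ and $\mathbb E[gg^\top]$ are continuous in $(Q,\theta)$.*

*Proof.* (i) The upper bound is Fenchel–Young, and $h=\nabla f(\theta)$ gives the lower bound. Since $D\ge0$, a maximizer satisfies $h\cdot\theta-f^*(h)\ge f(\theta)-e(\theta)$.

(ii) Let $u$ be a unit vector and $t=\sqrt n\,s(\theta)$, so that $s(\theta\pm tu)\le2s(\theta)$. Every $\epsilon$-subgradient $h$ at $\theta$ satisfies
$$
|h\cdot u|\le\frac{\epsilon+|f(\theta+tu)|+|f(\theta-tu)|+|f(\theta)|}{\sqrt n\,s(\theta)}.\tag{A.5}
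$$
With $\epsilon=0$ this gives $\|u\cdot\nabla f(\theta)\|_4\le9Ks(\theta)/\sqrt n$. Summing squares over the coordinates and using A1 yields the first bound. Hence $\|e(\theta)\|_2\le Cs(\theta)^2$. By (i) and (A.4), $g\in\mathcal A(\theta)$. So (A.5) gives $\|u\cdot g\|_2\le Cs(\theta)/\sqrt n$, which implies the other two bounds.

For continuity, note that $-f(\theta)\le f(-\theta)$. On a centered cube, $|f|$ is therefore bounded by its largest value at a vertex, which is in $L^4$. The local Lipschitz constants of $f$ are thus in $L^4$. By (A.5), $|g|$ has a square-integrable bound that is uniform in $Q$ and locally uniform in $\theta$. Dominated convergence applies. ∎

**Lemma A.2 (Finite Dictionary).** *For $r\ge1$ and $\eta>0$ there are numbers $\beta=Cr$ and $L\le\exp(Cr^2/\eta^2)$, and random vectors $a_1,\dots,a_L$ depending only on $f$, with the following properties. Each $a=a_l$ satisfies*
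$$
|a|\le\beta,\qquad \|u\cdot a\|_4\le\beta/\sqrt n\quad\text{for all unit }u.\tag{A.6}
$$
*For every fixed $\theta$, with probability at least $1-Cs(\theta)^2/r$, every point of $\mathcal A(\theta)$ is within distance $\eta$ of some $a_l$.*

*Proof.* Let $\mathcal G=\{h:f^*(h)\le r\}$. This is the nonempty closed set of $r$-subgradients at $0$. Let $v$ be uniform on the sphere of radius $\sqrt n$, and put $Y=\mathbb E_v|f(v)|$. Then $\mathbb EY\le4K$.

Every $h\in\mathcal G$ satisfies $|h\cdot v|\le r+|f(v)|+|f(-v)|$. A standard Gaussian vector $\xi$ has independent length and direction, and $\mathbb E|\xi|\le\sqrt{\kappa n}$. Hence, on the event $Y\le r$,
$$
\mathbb E_\xi\sup_{h\in\mathcal G}|h\cdot\xi|\le3\sqrt\kappa\,r .
$$
In particular, all points of $\mathcal G$ have norm at most $Cr$.

Sudakov's inequality states that a set containing $L$ points at mutual distances at least $\eta$ has $\mathbb E\sup_h h\cdot\xi\ge c\eta\sqrt{\log L}$ (Ledoux and Talagrand, 1991, Theorem 3.18). A maximal $\eta$-separated subset of $\mathcal G$ therefore has at most $\exp(Cr^2/\eta^2)$ points. We select the $a_l$ greedily from a measurable dense sequence in $\mathcal G$ (Rockafellar and Wets, 1998, Chapter 14), repeating points if necessary. On $Y>r$ we set all $a_l=0$. The moment bound in (A.6) is (A.5) with $\theta=0$ and $\epsilon=r$.

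Finally, if $h\in\mathcal A(\theta)$, then $h\cdot\theta\le f(2\theta)-f(\theta)+e(\theta)$, and so
$$
f^*(h)\le f(2\theta)-2f(\theta)+2e(\theta).
$$
The right side has $L^1$ norm at most $Cs(\theta)^2$. By Markov's inequality, $\mathcal A(\theta)\subset\mathcal G$ and $Y\le r$ hold together with the stated probability. ∎

## Appendix B. Proof of Theorem 1

**An a priori bound.** Suppose that (A.1) holds with its first equation relaxed to $\Gamma=\alpha\sum_i\mathbb E[g_ig_i^\top]$, for some $\alpha\in[0,1]$. Then $\mathbb E[\zeta\cdot\vartheta]\le\sum_i\mathbb E[g_i\cdot Qg_i]$. Put $d=\vartheta-\theta_\rho$. Using (A.2) and strong convexity, and then the monotonicity of $\nabla f_i$ between $\vartheta-Qg_i$ and $\theta_\rho$, we get
$$
\lambda\mathbb E|d|^2\le-\sum_i\mathbb E[g_i\cdot(d-Qg_i)]\le-\sum_i\mathbb E[\nabla f_i(\theta_\rho)\cdot(d-Qg_i)].
$$
Since $d$ is independent of $f_i$, Lemma A.1 bounds the right side by $C\sqrt n\|d\|_2+Cn$. Therefore
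$$
\mathbb E|\vartheta|^2\le Cn,\qquad \sum_i\mathbb E[g_ig_i^\top]\preceq CI.\tag{B.1}
$$

**Existence.** The map $T_Q$ is the gradient of the conjugate of a $\lambda$-strongly convex function. It is thus $1/\lambda$-Lipschitz, with Jacobian in $\mathcal Q$ almost everywhere. By Lemma A.1 and strong convexity, $T_Q(v)$ is continuous in $(Q,v)$, and $|T_Q(v)|\le C(\sqrt n+|v|)$.

Fix $\tau,B>0$. On the compact convex set $\mathcal Q\times\{\Gamma\succeq0:\operatorname{tr}\Gamma\le B\}$, consider the map
$$
(Q,\Gamma)\mapsto\big(\mathbb E\nabla T_Q(\zeta),\ \alpha\Gamma^+\big),\qquad \Gamma^+=\sum_i\mathbb E[g_ig_i^\top],\quad \alpha=\frac B{\max(B,\operatorname{tr}\Gamma^+)},
$$
where now $\zeta\sim\mathcal N(0,\Gamma+\tau I)$. Integration by parts gives $\mathbb E\nabla T_Q(\zeta)=\mathbb E[\vartheta\zeta^\top](\Gamma+\tau I)^{-1}$. Writing $\zeta=(\Gamma+\tau I)^{1/2}\xi$ with $\xi$ standard Gaussian, we see by dominated convergence that the map is continuous. Brouwer's theorem provides a fixed point.

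Let $\tau\to0$ along a subsequence on which the fixed points converge. The limit solves the relaxed system. By (B.1), $\operatorname{tr}\Gamma^+\le Cp$, with $C$ independent of $B$. Choosing $B>Cp$ forces $\alpha=1$.

**Uniqueness.** Take two solutions, and mark the second by tildes. Couple $\zeta$ and $\tilde\zeta$ as a Gaussian pair with cross-covariance $M$. The admissible matrices $M$ form a compact convex set, which the continuous map $M\mapsto\sum_i\mathbb E[g_i\tilde g_i^\top]$ sends into itself. At a fixed point, (A.3) gives
$$
\mathbb E[(\zeta-\tilde\zeta)\cdot(\vartheta-\tilde\vartheta)]=\sum_i\mathbb E[(g_i-\tilde g_i)\cdot(Qg_i-\tilde Q\tilde g_i)].
$$
Together with (A.2) and (A.4), this implies
$$
\lambda\mathbb E|\vartheta-\tilde\vartheta|^2\le-\sum_i\mathbb E\big[(g_i-\tilde g_i)\cdot\big((\vartheta-Qg_i)-(\tilde\vartheta-\tilde Q\tilde g_i)\big)\big]\le0 .
$$
Hence $\vartheta=\tilde\vartheta$, and each inner product in the sum vanishes almost surely. For a differentiable convex function, $(\nabla f(x)-\nabla f(y))\cdot(x-y)=0$ implies $\nabla f(x)=\nabla f(y)$. Thus $g_i=\tilde g_i$. It follows that $\Gamma=\tilde\Gamma=M$, so $\zeta=\tilde\zeta$ and $Q\Gamma=\tilde Q\Gamma$. ∎

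## Appendix C. Proof of Theorem 2

### C.1 The Response to One Observation

Fix $\tau\in(0,1]$ and $C_0>0$. Through Lemma C.2, constants and $o(1)$ terms may also depend on these two numbers.

A *background* is a pair $(G,w)$ of the following form:

- $G=\rho+\sum_{i\in \mathcal I}f_i+\sum_{j\in \mathcal I'}R_{j,Q_j}$, with disjoint $\mathcal I,\mathcal I'\subset\{1,\dots,n\}$ and deterministic $Q_j\in\mathcal Q$.
- $w\sim\mathcal N(0,S)$ is independent of the data, and $\tau I\preceq S\preceq(1+C_0)I$.

Let $\Phi=G^*$. Its gradient is $1/\lambda$-Lipschitz, and its Hessian $H$ exists and lies in $\mathcal Q$ almost everywhere. Define
$$
\theta_G=\nabla\Phi(w),\qquad Q_G=\mathbb EH(w),\qquad D(h)=\Phi(w-h)-\Phi(w)+h\cdot\theta_G .
$$
The point $\theta_G$ minimizes $G(\theta)-w\cdot\theta$. The matrix $Q_G$ is deterministic, since the expectation is over both $G$ and $w$. Also, $0\le D(h)\le|h|^2/(2\lambda)$.

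Strong convexity gives $\lambda|\theta_G-\theta_\rho|\le|w|+|\nabla(G-\rho)(\theta_\rho)|$. Independent centered vectors satisfy $\mathbb E|\sum Y_i|^4\le3(\sum\mathbb E|Y_i|^2)^2+\sum\mathbb E|Y_i|^4$. With Lemma A.1, these facts yield
$$
\|s(\theta_G)\|_4\le C.\tag{C.1}
$$

Now add an observation $f_k$ with $k\notin \mathcal I\cup \mathcal I'$. Let $\theta_+$ be the new minimizer, $h_+=\nabla f_k(\theta_+)$, and $\Delta$ the change in the minimum value. Since $w-h_+\in\partial G(\theta_+)$, Fenchel duality gives
$$
\Delta=\max_h\{h\cdot\theta_G-f_k^*(h)-D(h)\},\tag{C.2}
$$
with the maximum attained at $h_+$. By Lemma A.1(i) and strong convexity,
$$
\theta_+=\nabla\Phi(w-h_+),\qquad h_+\in\mathcal A(\theta_G),\qquad |\theta_+-\theta_G|\le|\nabla f_k(\theta_G)|/\lambda.\tag{C.3}
$$
Here $\mathcal A$ refers to $f_k$. The *good event* is the event that the dictionary of $f_k$ covers $\mathcal A(\theta_G)$ within distance $\eta$. By independence, Lemma A.2 and (C.1), it has probability at least $1-C/r$.

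We also use a bound on Gaussian shifts. If $|v|\le\beta$ and $\phi\ge0$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives
$$
\mathbb E_w\phi(w-v)\le e^{\beta^2/(2\tau)}\big(\mathbb E_w\phi(w)^2\big)^{1/2}.\tag{C.4}
$$

**Lemma C.1.** *Fix $\beta$. Uniformly over backgrounds, and over random vectors $a$ that are independent of $(G,w)$ and satisfy (A.6),*
$$
\mathbb E\big|D(a)-\tfrac12a\cdot Q_Ga\big|=o(1).
$$

*Proof.* We first prove that
$$
\sup_{\|M\|_F=1}\operatorname{Var}\big(\operatorname{tr}MH(w)\big)=o(n).\tag{C.5}
$$

*Step 1: variance given $G$.* For a Lipschitz map $v$ with Jacobian $v'$ and a standard Gaussian vector $\xi$, Bellec and Zhang (2021, Theorem 2.2) show that
$$
\operatorname{Var}(\operatorname{tr}v'(\xi))\le\mathbb E\operatorname{tr}(v'(\xi)^2)+\mathbb E|v'(\xi)^\top\xi|^2 .
$$
Take $v(\xi)=S^{-1/2}M\nabla\Phi(S^{1/2}\xi)$, so that $v'=S^{-1/2}MHS^{1/2}$. We obtain
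$$
\operatorname{Var}(\operatorname{tr}MH(w)\mid G)\le\lambda^{-2}\big(1+(1+C_0)/\tau\big).
$$

*Step 2: variance due to the data.* Put $\psi(x)=M^\top S^{-1}x$, so that $\|\psi(w)\|_8\le C$. Integration by parts gives $\mathbb E_w\operatorname{tr}MH(w)=\mathbb E_w[\theta_G\cdot\psi(w)]$. Let $d_i=\theta_G-\theta_{G-f_i}$. By the Efron–Stein and Jensen inequalities,
$$
\operatorname{Var}\big(\mathbb E_w\operatorname{tr}MH(w)\big)\le\sum_{i\in \mathcal I}\mathbb E(d_i\cdot\psi(w))^2 .
$$
It suffices to show that each summand is $o(1)$, uniformly.

Apply (C.3) to the background $(G-f_i,w)$, with conjugate $\Phi_i$ and Hessian $H_i$. Take a dictionary $a_1,\dots,a_L$ for $f_i$ with parameters $r,\eta$, and denote its constant in (A.6) by $\beta_r$. Since $\|d_i\|_4\le C$, Hölder's inequality bounds the contribution from outside the good event by $Cr^{-1/4}$. On the good event,
$$
|d_i\cdot\psi(w)|\le\frac\eta\lambda|\psi(w)|+\max_{l\le L}\int_0^1|a_l\cdot H_i(w-ta_l)\psi(w)|\,dt .
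$$
Write $\psi(w)=\psi(w-ta_l)+t\psi(a_l)$. By (A.6), $\mathbb E|\psi(a_l)|^2\le\beta_r^2/(n\tau^2)$. Since $a_l$ is independent of $(H_i,w)$, (C.4) and (A.6) also give
$$
\mathbb E\big(a_l\cdot H_i(w-ta_l)\psi(w-ta_l)\big)^2\le e^{\beta_r^2/(2\tau)}\|a_l\cdot H_i(w)\psi(w)\|_4^2\le \frac{C_r}n .
$$
Altogether, $\mathbb E(d_i\cdot\psi(w))^2\le Cr^{-1/4}+C\eta^2+C_{r,\eta}/n$. Letting $n\to\infty$, then $\eta\to0$ and $r\to\infty$, proves (C.5).

*Step 3: quadratic forms.* Let $\mathcal K$ be the covariance operator of $H(w)$, acting on matrices with the Frobenius inner product. Its trace is at most $p/\lambda^2$, and its operator norm is $o(n)$ by (C.5). Hence $\|\mathcal K\|_{HS}=o(n)$.

Let $\mathcal B$ be the second-moment operator of $aa^\top$. With $\tilde a$ an independent copy of $a$, we have $\|\mathcal B\|_{HS}^2=\mathbb E(a\cdot\tilde a)^4\le\beta^8/n^2$. Therefore
$$
\mathbb E\big(a\cdot(H(w)-Q_G)a\big)^2=\operatorname{tr}(\mathcal K\mathcal B)\le\|\mathcal K\|_{HS}\|\mathcal B\|_{HS}=o(1).
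$$
Finally, almost surely,
$$
D(a)-\tfrac12a\cdot Q_Ga=\int_0^1(1-t)\,a\cdot\big(H(w-ta)-Q_G\big)a\,dt .
$$
Applying (C.4) conditionally on $(a,G)$ completes the proof. ∎

### C.2 Replacing the Observations

**Lemma C.2.** *Let $(G,w)$ be a background and $k\notin \mathcal I\cup \mathcal I'$. Let $\xi\sim\mathcal N(0,\Gamma_k)$ be independent of everything else, with $\Gamma_k\preceq C_0I/n$. Then*
$$
\mathbb E\min_\theta\{G+f_k-w\cdot\theta\}=\mathbb E\min_\theta\{G+R_{k,Q_G}-(w+\xi)\cdot\theta\}+\tfrac12\operatorname{tr}(Q_G\Gamma_k)+o(1).
$$

*Proof.* Write $R=R_{k,Q_G}$. We show that both sides equal $\mathbb E[R(\theta_G)-\Phi(w)]+o(1)$.

For the left side, compare (C.2) with (A.4) at $\theta_G$. Both maximizers belong to $\mathcal A(\theta_G)$. On the good event, therefore,
$$
|\Delta-f_{k,Q_G}(\theta_G)|\le\max_{l\le L}\big|D(a_l)-\tfrac12a_l\cdot Q_Ga_l\big|+2(\beta+\eta)\eta/\lambda .
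$$
For fixed $r,\eta$, the maximum has expectation $o(1)$ by Lemma C.1. Outside the good event, Lemma A.1(i) bounds the difference by $e(\theta_G)$. Since $\|e(\theta_G)\|_2\le C$, this contributes at most $Cr^{-1/2}$. Letting $n\to\infty$, then $\eta\to0$, then $r\to\infty$, gives $\mathbb E\Delta=\mathbb ER(\theta_G)+o(1)$.

For the right side, put $\theta'=\nabla\Phi(w+\xi)$. By strong convexity, the minimum differs from $R(\theta')-\Phi(w+\xi)$ by at most $|\nabla R(\theta')|^2/(2\lambda)$. We have $|\nabla R|\le Cs/\sqrt n$, $|\theta'-\theta_G|\le|\xi|/\lambda$ and $\|\xi\|_4\le C$. Since $\xi$ is centered, the expected minimum is
$$
\mathbb E[R(\theta_G)-\Phi(w)]-\mathbb ED(-\xi)+o(1).
$$
For large $\beta$, Lemma C.1 applies to $a=-\xi1_{\{|\xi|\le\beta\}}$, and the truncation costs at most $C/\beta^2$. Thus $\mathbb ED(-\xi)=\frac12\operatorname{tr}(Q_G\Gamma_k)+o(1)$. ∎

**Lemma C.3.** *For each $k$, let $\gamma_k$ be any map on $\mathcal Q$ with $0\preceq\gamma_k(\cdot)\preceq C_0I/n$. There are deterministic $Q_1,\dots,Q_n\in\mathcal Q$ such that, with $\Gamma_k=\gamma_k(Q_k)$ and independent $\xi_k\sim\mathcal N(0,\Gamma_k)$,*
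$$
\mathbb E\min F=\mathbb E\min_\theta\Big\{\rho(\theta)+\sum_k\big(R_{k,Q_k}(\theta)-\xi_k\cdot\theta\big)\Big\}+\frac12\sum_k\operatorname{tr}(Q_k\Gamma_k)+o(n).\tag{C.6}
$$
*The error is uniform given $(\kappa,K,\lambda,C_0)$.*

*Proof.* Subtract $w_0\cdot\theta$ from both objectives, where $w_0\sim\mathcal N(0,\tau I)$ is independent. By strong convexity, this changes each expected minimum by at most $\tau p/(2\lambda)$.

Proceed in the order $k=n,n-1,\dots,1$. At step $k$ use the background
$$
G=\rho+\sum_{i<k}f_i+\sum_{j>k}R_{j,Q_j},\qquad w=w_0+\sum_{j>k}\xi_j .
$$
It involves only matrices that have already been chosen. Set $Q_k=Q_G$ and apply Lemma C.2. The $n$ identities telescope, with total error $o(n)$ for each fixed $\tau$. Now let $\tau\to0$ sufficiently slowly. ∎

### C.3 The Minimum Value

Fix a solution $(Q,\Gamma)$ of (A.1), and put $\mathcal L=\sum_k\mathbb Ef_k(\vartheta-Qg_k)$. We have no control over the matrices $Q_k$ in Lemma C.3. Two different choices of $\gamma_k$ eliminate them.

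**Lemma C.4.** *(i) $\mathbb E\min F\ge\mathcal L+\mathbb E\rho(\vartheta)-o(n)$.*

*(ii) Let $\tilde\rho$ be deterministic, proper, closed and $\lambda/2$-strongly convex, with a minimizer of norm at most $C\sqrt n$. Uniformly in $\tilde\rho$,*
$$
\mathbb E\min\Big\{\sum_kf_k+\tilde\rho\Big\}\le\mathcal L+\mathbb E\tilde\rho(\vartheta)+o(n).
$$

*Proof.* (i) Take the constant maps $\gamma_k\equiv\mathbb E[g_kg_k^\top]$. They are admissible by Lemma A.1 and (B.1). Then $\sum_k\xi_k$ has the law of $\zeta$, so we may replace it by $\zeta$ in (C.6). By (A.4), for every $\theta$,
$$
R_{k,Q_k}(\theta)\ge\mathbb E\big[g_k\cdot\theta-f_k^*(g_k)-\tfrac12g_k\cdot Q_kg_k\ \big|\ \zeta\big].
$$
Insert these bounds in (C.6). The objective becomes $\rho$ plus an affine function, and by (A.2) it is minimized at $\vartheta$. The quadratic terms cancel the traces in expectation. Since $\mathbb E[\zeta\cdot\vartheta]=\sum_k\mathbb E[g_k\cdot Qg_k]$, what remains is
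$$
\mathbb E\rho(\vartheta)+\sum_k\mathbb E\big[g_k\cdot(\vartheta-Qg_k)-f_k^*(g_k)\big].
$$
The sum equals $\mathcal L$, because $g_k=\nabla f_k(\vartheta-Qg_k)$.

(ii) Apply Lemma C.3 with the penalty $\tilde\rho$, with $\lambda/2$ in place of $\lambda$, with $K$ enlarged if needed, and with
$$
\gamma_k(P)=\mathbb E\big[\nabla f_{k,P}(\vartheta)\nabla f_{k,P}(\vartheta)^\top\big].
$$
These maps are again admissible. For the resulting matrices $Q_k$, put $h_k=\nabla f_{k,Q_k}(\vartheta)$.

Realize $(\xi_k,\zeta_k)$, independently over $k$, as a centered Gaussian pair whose covariance is the second-moment matrix of $(h_k,g_k)$. Then $\sum_k\zeta_k\sim\mathcal N(0,\Gamma)$. Bound the minimum in (C.6) by the value of the objective at $\vartheta=T_Q(\sum_k\zeta_k)$. By (A.3) and (A.4),
$$
\mathbb E[\xi_k\cdot\vartheta]=\mathbb E[h_k\cdot Qg_k],\qquad
\mathbb ER_{k,Q_k}(\vartheta)+\tfrac12\operatorname{tr}(Q_k\Gamma_k)=\mathbb E[h_k\cdot\vartheta-f_k^*(h_k)].
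$$
The resulting upper bound is
$$
\mathbb E\tilde\rho(\vartheta)+\sum_k\mathbb E\big[h_k\cdot(\vartheta-Qg_k)-f_k^*(h_k)\big]+o(n).
$$
By Fenchel–Young, the sum is at most $\mathcal L$. ∎

Taking $\tilde\rho=\rho$ proves the claim of Theorem 2 about the minimum value.

### C.4 From the Value to the Law

We use the Knott–Smith criterion (Villani, 2003, Theorem 2.12): an optimal coupling of two laws with finite second moments is concentrated on the subdifferential of a proper closed convex function. Thus there are such a function $u$ and a coupling in which $\hat\theta\in\partial u(\vartheta)$ almost surely.

In this coupling $u(\vartheta)+u^*(\hat\theta)=\vartheta\cdot\hat\theta$. Both $u$ and $u^*$ have affine minorants, so both terms are integrable, and
$$
\tfrac12W_2^2(\hat\theta,\vartheta)=\mathbb E\big[\tfrac12|\hat\theta|^2-u^*(\hat\theta)\big]+\mathbb E\big[\tfrac12|\vartheta|^2-u(\vartheta)\big].\tag{C.7}
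$$

Define the deterministic penalty $\tilde\rho=\rho+\frac\lambda2\big(u-\frac12|\cdot|^2\big)$. It is proper, closed and $\lambda/2$-strongly convex. At $\vartheta$ it has the subgradient
$$
y=\zeta-\sum_k\nabla R_{k,Q}(\vartheta)+\tfrac\lambda2(\hat\theta-\vartheta).
$$
Its minimizer therefore has norm at most $\mathbb E[|\vartheta|+2|y|/\lambda]\le C\sqrt n$. Here we used (B.1), Lemma A.1, and the argument for (C.1) with $w=0$. So Lemma C.4(ii) applies to $\tilde\rho$.

On the other hand, $F(\theta)\ge\min F+\frac\lambda4|\theta-\hat\theta|^2$. Adding $\tilde\rho-\rho$ and minimizing over $\theta$ gives
$$
\min\Big\{\sum_kf_k+\tilde\rho\Big\}\ge\min F+\frac\lambda2\Big(\frac12|\hat\theta|^2-u^*(\hat\theta)\Big).
$$
Take expectations. Use Lemma C.4(ii) on the left and Lemma C.4(i) on the right. The terms $\mathcal L+\mathbb E\rho(\vartheta)$ are finite by (A.2) and Lemma A.1, and they cancel. By (C.7), what remains is $\frac\lambda4W_2^2(\hat\theta,\vartheta)\le o(n)$. ∎

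## Appendix D. Proofs of Theorems 3 and 4

We return to the scale of the main text.

**Proof of Theorem 3.** The matrices $\Gamma_\times$ that give a positive semidefinite covariance form a compact convex set. The right side of Eq. (4) maps this set continuously into itself, so a solution exists.

The vector $(\hat\theta_N,\hat\theta_n^{(1)},\dots,\hat\theta_n^{(m)})$ is itself an M-estimator, in dimension $(m+1)p$ and with $N$ independent observations. An observation $Z_i$ on machine $j$ has loss $f(Z_i,\theta_0)+mf(Z_i,\theta_j)$, and the penalty is $\sum_{j=0}^mJ(\theta_j)$. Assumption Set 1 holds with constants depending on $m$.

For this stacked problem take $\mathbf Q=\operatorname{diag}(Q_N,Q_n,\dots,Q_n)$. The envelope gradient of an observation on machine $j$ equals $g_N$ in block $0$, equals $mg_n$ in block $j$, and vanishes elsewhere. The map $T_{\mathbf Q}$ therefore acts blockwise as $(T_N,T_n,\dots,T_n)$.

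At $(\vartheta^{(0)},\dots,\vartheta^{(m)})$, the average second-moment matrix of these gradients has blocks
$$
\boldsymbol\Gamma_{00}=\Gamma_N,\qquad \boldsymbol\Gamma_{0j}=\Gamma_\times,\qquad \boldsymbol\Gamma_{jj}=m\Gamma_n,\qquad \boldsymbol\Gamma_{jk}=0\quad(j\ne k,\ j,k\ge1).
$$
The covariance of $(\zeta_0,\dots,\zeta_m)$ is exactly $\boldsymbol\Gamma/N$. The second equation in (1) holds block by block, by (A.3). So $(\mathbf Q,\boldsymbol\Gamma)$ solves Eq. (1) for the stacked problem. Theorem 2 gives the joint law, and Theorem 1 gives the uniqueness of $\Gamma_\times$. ∎

**Proof of Theorem 4.** Define the remainders
$$
r_0=\vartheta^{(0)}-\mu_N-Q_N\zeta_0,\qquad r_j=\vartheta^{(j)}-\mu_n-Q_n\zeta_j,\qquad \bar r=\frac1m\sum_{j=1}^mr_j .
$$
They are centered, and by (A.3) they are uncorrelated with every $\eta_j$ and $\zeta_j$. Define also
$$
q_0=Q_Ng_N(Z,\vartheta^{(0)})+\varphi_N(Z),\qquad q_1=Q_ng_n(Z,\vartheta^{(1)})+\varphi_n(Z).
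$$
Both have mean zero given $Z$. By these orthogonality relations and Eq. (1),
$$
\Lambda_N=\tfrac1N\|q_0\|_2^2+\|r_0\|_2^2,\qquad \frac{\Lambda_n}m=\tfrac1N\|q_1\|_2^2+\|\bar r\|_2^2 .\tag{D.1}
$$
Let $\bar\vartheta=\frac1m\sum_{j\ge1}\vartheta^{(j)}$. The linear part of $\bar\vartheta-\vartheta^{(0)}$ is $\frac1m\sum_j(Q_n\zeta_j-Q_N\eta_j)$. Computing its variance from Eqs. (1) and (4), we find
$$
\|\bar\vartheta-\vartheta^{(0)}\|_2^2=|\mu_n-\mu_N|^2+\tfrac1N\|\varphi_n(Z)-\varphi_N(Z)\|_2^2+\tfrac1N\|q_1-q_0\|_2^2+\|\bar r-r_0\|_2^2.\tag{D.2}
$$

It remains to bound the cross terms. If $h(\zeta_0)$ has Hermite components $h_k$ of degree $k$, Mehler's formula gives
$$
\big\|\mathbb E[h(\zeta_0)\mid\eta_1,\zeta_1]\big\|_2^2=\sum_km^{-k}\|h_k\|_2^2 .
$$
Given $Z$, the function $q_0$ has no component of degree zero. The function $r_0$ has none of degree zero or one. Therefore
$$
|\mathbb E\,q_0\cdot q_1|\le m^{-1/2}\|q_0\|_2\|q_1\|_2,
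$$
$$
|\mathbb E\,r_0\cdot\bar r|=|\mathbb E\,r_0\cdot r_1|\le m^{-1}\|r_0\|_2\|r_1\|_2=m^{-1/2}\|r_0\|_2\|\bar r\|_2 .
$$
By (D.1), the last two terms of (D.2) sum to $(1+\delta_n)(\Lambda_N+\Lambda_n/m)$, with $|\delta_n|\le m^{-1/2}$. Since all second moments are bounded, Theorem 3 transfers (D.2) to $\bar\theta-\hat\theta_N$ with error $o(1)$. ∎

## Appendix E. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The equation $g=A(\theta-Qg/n)-b$ gives $g=U(A\theta-b)$. Hence
$$
T_Q(v)=(\lambda I+\mathbb E[UA])^{-1}(\mathbb E[Ub]+v)
$$
is affine. The fixed points constructed in Appendix B therefore satisfy $Q=(\lambda I+\mathbb E[UA])^{-1}$ for every $\tau$, and so does their limit.

It follows that $\vartheta_n=\mu_n+Q_n\zeta$, and that $Q_ng=-\varphi_n+Q_nUA(\vartheta_n-\mu_n)$. Substituting this in $V_n=Q_n\Gamma_nQ_n/n$ gives the remaining formulas. ∎

**Proof of Proposition 2.** Apply Proposition 1 at sample size $N$, with $\omega=(1+X\cdot Q_NX/N)^{-1}$. It gives
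$$
\Lambda_N=\mathbb E\big[\omega^2N^{-1}|Q_NX|^2\,(X\cdot V_NX)\big].
$$
Assumption A3, applied at $\pm u$, bounds $\|u\cdot X\|_8$ for unit $u$. Hence $Q_N\succeq cI$, and $t=|X|^2/N$ satisfies $\mathbb Et^2\le C$. Theorem 1 gives $V_N\preceq CI/N$, so $X\cdot V_NX\le Ct$.

Put $v=\operatorname{tr}\Sigma V_N=\mathbb E[X\cdot V_NX]$, and assume $v>0$. For a suitable constant $C_1\ge v$ and every $\delta\in(0,1)$, the event $t\notin[\delta,1/\delta]$ contributes at most $C_1\delta$ to $v$. On its complement,
$$
\omega^2N^{-1}|Q_NX|^2\ge \frac{ct}{(1+t/\lambda)^2}\ge c\delta .
$$
Choosing $\delta=v/(2C_1)$ gives $\Lambda_N\ge cv^2$. The claim follows from Theorem 4. ∎

## References

- K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
- J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields*, 174, 2019.
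- P. C. Bellec and T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv preprint, 2023.
- P. C. Bellec and C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49, 2021. Theorem numbering as in arXiv:1811.04121.
- S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 34, 2006.
- E. Dobriban and Y. Sheng. WONDER: weighted one-shot distributed ridge regression in high dimensions. *J. Mach. Learn. Res.*, 21, 2020.
- E. Dobriban and Y. Sheng. Distributed linear regression by averaging. *Ann. Statist.*, 49, 2021.
- D. Donoho and A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields*, 166, 2016.
- N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 170, 2018.
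- N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110, 2013.
- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 28, 2018.
- V. L. Girko. *Theory of Stochastic Canonical Equations*. Kluwer, 2001.
- T. Koriyama, P. Patil, J.-H. Du, K. Tan and P. C. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv preprint, 2024.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.
- X. Mai and Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609, 2024.
- R. McDonald, M. Mohri, N. Silberman, D. Walker and G. Mann. Efficient large-scale distributed training of conditional maximum entropy models. *NIPS*, 2009.
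- A. Montanari and B. Saeed. Universality of empirical risk minimization. arXiv:2202.08832, 2022.
- R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
- J. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 5, 2016. arXiv:1407.2724.
- P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116, 2019.
- C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory*, 64, 2018.
- C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
- C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
- A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 170, 2018.
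- T. Zhang, C. Louart, M. Tiomoko and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.
- Y. Zhang, J. C. Duchi and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.*, 14, 2013.
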